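# HOW MANY REGISTRATION SAMPLES ARE WORTH KNOWING THE SOURCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the authentication game of Mor et al. (2020), an attacker turns $m$ leaked observations of a source into $n$ forged ones, and an authenticator holding $k$ registration observations tries to detect the forgery. We study this game for arbitrary families of sources with $b$-bit observations, and ask when the authenticator does as well as one who knows the source. For a fixed prior this can take exponentially many observations in $b$. The answer changes if the prior is the one least favorable to the attacker or, for any prior, if a suitable public tag of the source is shown to both players. In both settings $k=O(n\varepsilon^{-2}\log(nb/\varepsilon))$ observations always bring the game within $\varepsilon$ of its informed value. Under the least favorable prior that value is given by Le Cam's deficiency. The theorem extends to independent recordings with arbitrary internal dependence. Its rate is optimal in the worst case over a polynomial range of parameters, and in particular the factor $\log b$ is necessary. If each IID source can be told from the others by a bounded score with constant margin, then $O(b\sqrt m+\log n)$ observations suffice for constant $\varepsilon$, and the square root is optimal. All results are information theoretic.

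## 1 INTRODUCTION

An authentication system does not know the distribution of the person or machine that it protects. It knows only what it recorded at registration. Mor et al. (2020) built this limitation into a game against a generative attacker, and solved the game for Gaussian sources with a flat prior on the mean. They found that the authenticator can prevail even with less data than the attacker. They left open the case of general sources and the case of dependent observations, such as video and audio.

A parallel line of work, on sample amplification, studies the same forgery task against a verifier who knows the source. The best achievable error is then a classical quantity, Le Cam's deficiency. Axelrod et al. (2020) asked how much the forger gains if the verifier has only samples from the source. Both lines of work thus lead to one question: how much registration data is as good as knowing the source?

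For a fixed prior the answer is discouraging. Suppose the source is uniform on a random half of an alphabet of size $2^b$. An informed authenticator catches almost every forgery once $n-m$ is a large constant. An authenticator who sees far fewer than $2^{b/2}$ symbols in total can do nothing.

We show that this obstacle is always due to the prior, and can always be removed. Every prior is a mixture of priors under which the source is easy to learn, but which on average are almost as hard to forge as the original. Equivalently, one can publish a tag of the source that is of great use to the authenticator and of almost no use to the attacker. For finite alphabets, with either a public tag or the prior least favorable to the attacker, we obtain two results.

1. **Arbitrary sources.** If a test sample has $B$ bits, then $j$ independent registration sessions achieve the informed value up to $O(\sqrt{\log(2Bj)/j})$. A session must be at least as informative as the leak and as the test sample, but may have any internal dependence. For $j$ up to order $\sqrt B$, the worst-case rate is exactly $\min\{1,\sqrt{\log B/j}\}$. The dependence on the number of possible test samples is therefore doubly logarithmic, and cannot be removed.

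2. **Verifiable sources.** Suppose that observations are IID, and that impostors who submit their own data can be rejected by a bounded score with constant margin. Then $O(b\sqrt m+\log n)$ registration observations achieve the informed value up to any fixed error. There is such a family, with $b=O(\log m)$, for which $o(\sqrt m)$ observations give only chance accuracy although the informed accuracy tends to one.

The first result reduces the general game, in these two settings, to the comparison of two statistical experiments. The second shows that the phenomenon found by Mor et al. extends far beyond Gaussians, and determines how much less data the authenticator can afford to have.

## 2 PROBLEM STATEMENT

**Notation.** We write $\mathrm{TV}$ for total variation distance. Logarithms are natural unless a base is given. The letters $c,C$ denote positive absolute constants.

**The authentication game.** A source $\theta$ is drawn from a known prior $Q$ on a family $\mathcal H$. Given $\theta$, three independent samples are drawn: a registration sample $A$, a leak $Y\sim L_\theta$, and a genuine test sample $X\sim P_\theta$. All take values in finite sets, and $X$ takes at most $2^B$ values, where $B\ge1$. We consider two versions.

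* In the *IID game*, $\theta$ is a distribution $f_\theta$ on an alphabet $\mathcal X$ of size at most $2^b$, with $b\ge 1$. The samples $A,Y,X$ consist of $k,m,n$ independent observations, with $1\le m<n$.
* In the *session game*, $\theta$ is an arbitrary distribution $R_\theta$ on a finite set of recordings, called sessions. Two known channels, which do not depend on $\theta$, map $R_\theta$ to $P_\theta$ and to $L_\theta$. The sample $A$ consists of $j$ independent sessions.

The family $\mathcal H$ is any Borel set of such distributions. Any pair of experiments $(P_\theta),(L_\theta)$ on finite sets fits the session game, by taking $R_\theta=P_\theta\otimes L_\theta$. In the IID game a block of $n$ observations is a session, with $B=nb$.

An attacker $\mathcal G$ is a channel from leaks to test samples. An authenticator $\mathcal D$ accepts with probability $\mathcal D(a,x)\in[0,1]$. Define

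$$u_\theta(\mathcal D,\mathcal G)=\mathbb E_\theta\,\mathcal D(A,X)-\mathbb E_\theta\,\mathcal D(A,\mathcal G(Y)),\qquad 
\alpha(Q)=\max_{\mathcal D}\min_{\mathcal G}\int u_\theta(\mathcal D,\mathcal G)\,Q(d\theta).$$

The game value of Mor et al., with randomized authenticators allowed, is the accuracy $(1+\alpha(Q))/2$. We call $\alpha(Q)$ the *advantage*. Payoffs are affine in each strategy and the attackers form a polytope, so the minimax theorem applies here and below. In particular, $\alpha(Q)$ is the smallest achievable TV distance between $(A,X)$ and $(A,\mathcal G(Y))$.

**The informed game.** If the authenticator is told $\theta$, the advantage becomes

$$\alpha_\infty(Q)=\min_{\mathcal G}\int \mathrm{TV}(P_\theta,\mathcal GL_\theta)\,Q(d\theta).$$

Its supremum over priors is Le Cam's deficiency, which in the IID game is the optimal sample amplification error:

$$\Delta=\sup_Q\alpha_\infty(Q)=\min_{\mathcal G}\sup_{\theta\in\mathcal H}\mathrm{TV}(P_\theta,\mathcal GL_\theta).$$

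For a fixed prior, $\alpha(Q)$ and $\alpha_\infty(Q)$ can be far apart. In the random half example, accepting only $n$ distinct points of the support gives $\alpha_\infty(Q)\ge1-2^{m-n}-n^22^{-b}$. An attacker who outputs uniform symbols can be detected only through repeated symbols, so $\alpha(Q)\le(n+k)^22^{-b}$. We therefore study the following two quantities.

**The least favorable prior.** Let

$$\alpha^*=\sup_Q\alpha(Q)=\sup_{\mathcal D}\min_{\mathcal G}\sup_{\theta\in\mathcal H}u_\theta(\mathcal D,\mathcal G).$$

The last expression involves no prior. The authenticator publishes one test, and the attacker, knowing the test, needs a generator that passes it on every source. This is the counterpart of $\Delta$ for finite registration.

**Public tags.** A tag is a random variable $Z$ generated from $\theta$, independently of the samples, and shown to both players. It replaces $Q$ by a posterior $Q_Z$. The best advantage obtainable with a tag is

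$$\bar\alpha(Q)=\sup\{\mathbb E\,\alpha(Q_Z):\ Q_Z\text{ is a random prior with }\mathbb E\,Q_Z=Q\}.$$

The attacker may ignore the tag, so

$$\bar\alpha(Q)\le\alpha_\infty(Q),\qquad \bar\alpha(Q)\le\alpha^*\le\Delta. \tag{2.1}$$

## 3 RELATED WORK

**Generative attacks:** Mor et al. (2020) introduced the game, expressed the attacker's problem as an $\ell_1$ minimization, and solved the Gaussian case. The condition $\alpha(Q)=0$ is the simulatability condition of Maurer (1997). Both concern a given joint distribution. Our bounds hold uniformly over families of sources.

**Sample amplification:** The value of additional observations was studied through deficiency by Le Cam (1974) and Mammen (1986). Axelrod et al. (2020; 2024) found optimal amplification rates for many families. Bansal et al. (2026) derived lower bounds from gaps between decoding probabilities. Amplification error is defined against an informed verifier. Our results transfer every constant lower bound on that error over a finite alphabet, however it was proved, to a verifier who has only samples.

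**Comparison of experiments:** By the theorems of Blackwell (1953) and Le Cam (1964), deficiency is witnessed by a decision problem whose payoff depends on the unknown parameter. We show that it is approximately witnessed by a payoff that depends only on a few further observations. The quantity $\bar\alpha$ is the concave envelope familiar from information design (Kamenica & Gentzkow, 2011).

**Sparse mixed strategies:** A mixed strategy can be replaced by a sample whose size is logarithmic in the number of opposing pure strategies (Althöfer, 1994; Lipton & Young, 1994). Applied directly to the prior in the IID game, this leaves about $nb\,2^{mb}$ sources. Identifying one of them takes order $mb$ sessions, up to logarithmic terms. We use a sampling rate that depends on the source, and need only order $\log(nb)$ sessions.

**Helper data and random coding:** Our tags are close in spirit to the helper data of fuzzy extractors (Dodis et al., 2008), and to the source-dependent hash lengths of Fuller et al. (2016). The analysis draws on information spectrum methods (Han & Verdú, 1993) and Poisson codebooks (Li & Anantharam, 2021). Here the tag must preserve the value of an arbitrary forgery problem, and the information carried by a session need not concentrate.

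## 4 THEORETICAL RESULTS

Sec. 4.1 treats arbitrary sources, and Sec. 4.2 gives the matching lower bound. Sec. 4.3 treats verifiable sources. Complete proofs appear in the appendix.

### 4.1 Arbitrary sources

**Theorem 4.1.** *In the session game with $j\ge1$ registration sessions, let $\varepsilon_j=23\sqrt{\log(2Bj)/j}$. For every family and every prior $Q$,*

$$\alpha_\infty(Q)-\varepsilon_j\le\bar\alpha(Q)\le\alpha_\infty(Q),\qquad\text{and}\qquad \Delta-\varepsilon_j\le\alpha^*\le\Delta .$$

*In the IID game the same bounds hold with $33\sqrt{n\log(2bk)/k}$ in place of $\varepsilon_j$.*

The tag (see Sec. B and C) is an unordered list that contains the true source among random decoys. We choose the density of decoys so that all but an $\varepsilon$ fraction of leaks leave the attacker with at least about $B/\varepsilon^2$ plausible candidates. That many candidates represent the original posterior well for all $2^B$ possible forgeries at once, so the list does not help the attacker.

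The authenticator can simulate many leaks. One of them is likely to be unusually informative, and it reduces the list to roughly $B/\varepsilon^2$ candidates. Choosing among these costs a number of sessions logarithmic in their number. The two logarithms, one for the attacker's choices and one for the authenticator's, give the doubly logarithmic dependence.

The sizes of the leak alphabet and the session alphabet do not appear in the bound. Neither do the dimension of the family or any mixing time. Also, $\mathcal D(A,x)$ can be read as the payoff of action $x$ in a prediction problem scored on $A$. The theorem is thus a form of the Blackwell–Le Cam criterion in which the parameter is never observed.

Axelrod et al. (2020) require a verifier to accept genuine data with probability at least $3/4$. This requirement can be met for all sources at once, even those outside the family.

**Corollary 4.2.** *In the session game, suppose that for every attacker there are a source $\theta\in\mathcal H$ and a test that accepts $P_\theta$ with probability at least $3/4$, but accepts the attack on $\theta$ with probability at most $\beta$. Then there is a single authenticator, using $j$ sessions, with the following properties.*

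1. *It accepts genuine data with probability at least $3/4$ under every session distribution.*
2. *For every attacker there is a source in $\mathcal H$ on which it accepts the attack with probability at most $\beta+C\varepsilon_j$.*

For finite alphabets this answers their question. Once the verifier has $O(n\varepsilon^{-2}\log(nb/\varepsilon))$ samples, its ignorance of the source raises the amplifier's guaranteed acceptance probability by at most $\varepsilon$.

### 4.2 The doubly logarithmic cost is necessary

One might expect the factor $\log B$ to be an artifact of a union bound. It is in fact needed, even for IID sources.

**Theorem 4.3.** *Let $b$ exceed an absolute constant, and let $m\ge1$, $n=200m$ and $1\le k\le n\sqrt b$. There is a family of IID sources with $b$-bit observations for which*

$$\Delta-\alpha^*\ \ge\ c\min\left\{1,\sqrt{\frac{n\log b}{k}}\right\}.$$

In this range, if $n\le b^{O(1)}$, Theorems 4.1 and 4.3 match up to a constant factor. Taking $m=1$ gives the lower bound for the session game. By Eq. 2.1, the lower bound applies to tags as well.

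The family (see Sec. D) is built from quadratic residues. Any collection of about $b/8$ of its sources behaves as if each source read a separate coordinate of the observation. If the prior is concentrated on that few sources, the attacker can tailor one forgery to all of them at once. If the prior is more diffuse, the registration sample carries too little information to be of use.

### 4.3 Verifiable sources: a square root law

Ordinary verification systems compute a score for each identity and compare it with a threshold. This defeats an impostor who submits his own data, which is the random source attack of Mor et al. Say that an IID family has *margin* $\gamma>0$ if there are scores $s_\theta:\mathcal X\to[0,1]$ such that

$$\mathbb E_{f_\theta}s_\theta\ \ge\ \mathbb E_{f_t}s_\theta+\gamma\qquad\text{for all distinct }\theta,t\in\mathcal H .$$

Such a family is finite, but its size can be doubly exponential in $b$.

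**Theorem 4.4.** *Consider the IID game for a family with margin $\gamma$. Let $\varepsilon\in(0,1)$ and*

$$k\ \ge\ \frac{C}{\gamma^2}\left(b\sqrt{\frac m\varepsilon}+\log\frac n\varepsilon\right).$$

*Then $\bar\alpha(Q)\ge\alpha_\infty(Q)-\varepsilon$ for every prior $Q$, and $\alpha^*\ge\Delta-\varepsilon$.*

Here the authenticator (see Sec. E) uses the untrusted test sample to shorten the list. The information in $m$ observations fluctuates by only $O(b\sqrt m)$, so $\exp(O(b\sqrt m+\log n))$ candidates remain for constant $\varepsilon$. Registration data is needed only to check these candidates. A forgery may remove the true source from the short list, but then no candidate passes and the forgery is rejected.

**Theorem 4.5.** *Let $m$ exceed an absolute constant and let $n=m+\lceil\log_2m\rceil$. There is an IID family with margin $1/2$ and $b=O(\log m)$ such that, for every $k$,*

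$$\Delta\ge1-\frac3m,\qquad \alpha^*\le \frac{C(k+\log m)}{\sqrt m}.$$

For this family, $o(\sqrt m)$ registration observations leave the authenticator at chance level under every prior and every tag. By Theorem 4.4, $O(\sqrt m\log m)$ observations give accuracy $0.99$ under a suitable prior. In the construction (see Sec. F) each observation reveals one or two bits, at random. The attacker is exposed only when its total falls just short of identifying the source, and no prior can make this likely.

## 5 CONCLUSIONS

For finite alphabets, and with either a public tag or the least favorable prior, a logarithmic number of registration sessions is nearly as good as knowing the source. For IID families with a constant margin, about $b\sqrt m$ observations are enough. The lower bounds show that both the logarithm and the square root are needed.

Our results reduce the game to its informed version, and do not give a closed form for that version. The tags and tests may be exponentially large, and we do not know when they can be made efficient. It also remains open whether $\log(Bj)$ in Theorem 4.1 can be replaced by $\log B$ when $j$ is superpolynomial in $B$.

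## A INTRODUCTION TO THE APPENDIX

Sec. B constructs the tags. Sec. C proves Theorem 4.1 and Corollary 4.2. Sec. D, E and F prove Theorems 4.3, 4.4 and 4.5, respectively.

An *informed test* is a measurable function $\varphi(\theta,x)\in[0,1]$. For a finite measure $\mu$ on $\mathcal H$, with total mass $|\mu|$, define

$$T_\varphi(\mu)=\int\sum_xP_\theta(x)\varphi(\theta,x)\,\mu(d\theta),\qquad 
S_\varphi(\mu)=\sum_y\max_x\int L_\theta(y)\varphi(\theta,x)\,\mu(d\theta).$$

For a prior, these are the acceptance probabilities of genuine data and of the best attack. By the minimax theorem,

$$\alpha_\infty(Q)=\sup_\varphi\,[T_\varphi(Q)-S_\varphi(Q)]. \tag{A.1}$$

We extend $\alpha$ to finite measures by $\alpha(\mu)=|\mu|\,\alpha(\mu/|\mu|)$ and $\alpha(0)=0$.

We use two standard identities for a Poisson process $\Pi$ with finite intensity measure $\lambda$ (Last & Penrose, 2017). For bounded $g$ and nonnegative $h$,

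$$\mathbb E\exp\Big(\sum_{t\in\Pi}g(t)\Big)=\exp\Big(\int(e^g-1)\,d\lambda\Big),\qquad 
\mathbb E\sum_{t\in\Pi}h(t,\Pi)=\int\mathbb E\,h(t,\Pi+\delta_t)\,\lambda(dt).$$

The second is the Mecke equation. Points of $\Pi$ are counted with multiplicity.

## B THINNING THE PRIOR

Fix a prior $Q$, let $\Theta\sim Q$, and put

$$L(y)=\int L_\theta(y)\,Q(d\theta),\qquad \ell_\theta(y)=L_\theta(y)/L(y).$$

We discard the leaks with $L(y)=0$ and the $Q$-null set of sources that can produce them. Then $\int\ell_\theta(y)\,Q(d\theta)=1$ for every remaining $y$.

Let $\tau$ be a bounded, positive, measurable function on $\mathcal H$. Let $\varepsilon\in(0,1]$ and $M=B/\varepsilon^2$. Draw a Poisson process $\Pi$ with intensity $M\tau(\theta)Q(d\theta)$, and set

$$\mu=\sum_{t\in\Pi}\frac{\delta_t}{M\tau(t)} .$$

The Mecke equation gives

$$\mathbb E\int h(\theta,\Pi)\,\mu(d\theta)=\int\mathbb E\,h(\theta,\Pi+\delta_\theta)\,Q(d\theta). \tag{B.1}$$

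So when averaging over $\mu$, we may draw the source from $Q$ and treat the other points as an independent copy of $\Pi$. We call those other points *decoys*. In particular $\mathbb E\mu=Q$, and hence $\mathbb E|\mu|=1$ and $\mathbb E\,T_\varphi(\mu)=T_\varphi(Q)$.

**Lemma B.1.** *The random measure $\mu$ has the following properties.*

*(a) $\mathbb E\,\alpha(\mu)\le\bar\alpha(Q)$.*

*(b) For every leak $y$ and every $v\ge1$, the expected number of $t\in\Pi$ with $\ell_t(y)\ge\tau(t)/v$ is at most $Mv$.*

*(c) For every informed test $\varphi$,*
$$\mathbb E\,S_\varphi(\mu)\le S_\varphi(Q)+\Pr[\ell_\Theta(Y)>\tau(\Theta)]+2\varepsilon .$$

*Proof.* (a) Reweight the law of $\Pi$ by the density $|\mu|$. Under the new law, the prior $\mu/|\mu|$ has mean $Q$, and its expected advantage equals the original expectation $\mathbb E\,\alpha(\mu)$.

(b) The expected number is

$$\int M\tau(t)\,\mathbf 1\{\tau(t)\le v\ell_t(y)\}\,Q(dt)\le Mv\int\ell_t(y)\,Q(dt)=Mv.$$

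(c) In $S_\varphi(\mu)$, the pairs $(t,y)$ with $\ell_t(y)>\tau(t)$ contribute at most

$$\int L_t\{y:\ell_t(y)>\tau(t)\}\,\mu(dt),$$

whose expectation is $\Pr[\ell_\Theta(Y)>\tau(\Theta)]$. The other pairs contribute at most $\sum_yL(y)\max_x\xi_{y,x}$, where

$$\xi_{y,x}=\frac1M\sum_{t\in\Pi}g_{y,x}(t),\qquad g_{y,x}(t)=\frac{\ell_t(y)}{\tau(t)}\,\mathbf 1\{\ell_t(y)\le\tau(t)\}\,\varphi(t,x)\in[0,1].$$

Let $p_y=\max_x\int\ell_t(y)\varphi(t,x)\,Q(dt)$, so that $p_y\le1$ and $\sum_yL(y)p_y=S_\varphi(Q)$. For $g\in[0,1]$ we have $e^{\varepsilon g}-1\le(\varepsilon+\varepsilon^2)g$. Therefore

$$\mathbb E\,e^{\varepsilon M\xi_{y,x}}\le e^{(\varepsilon+\varepsilon^2)Mp_y}.$$

Summing over the at most $2^B$ values of $x$ and using Jensen's inequality,

$$\mathbb E\max_x\xi_{y,x}\le\frac{B\log2}{\varepsilon M}+(1+\varepsilon)p_y\le p_y+2\varepsilon .$$

Averaging over $y$ with weights $L(y)$ finishes the proof. □

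## C PROOFS FOR SEC. 4.1

**Lemma C.1.** *Let $Q'$ be a prior, and let $\hat R(A)$ be a possibly randomized estimator with $\mathbb E\,\mathrm{TV}(R_\Theta,\hat R(A))=e$ under $Q'$. Draw $\Theta'$ from the posterior given $A$. Then $\mathbb E\,\mathrm{TV}(R_\Theta,R_{\Theta'})\le2e$.*

*Moreover, consider the authenticator that accepts $x$ with probability $\varphi(\Theta',x)$. It accepts genuine data with probability at least $T_\varphi(Q')-2e$, and accepts any attack with probability at most $S_\varphi(Q')+2e$.*

*Proof.* The pairs $(\Theta,A)$ and $(\Theta',A)$ have the same law, so the first claim follows from the triangle inequality.

Given $(\Theta,\Theta')$, the samples $X$ and $Y$ have laws $P_\Theta$ and $L_\Theta$. Replace these by $P_{\Theta'}$ and $L_{\Theta'}$. By data processing, each acceptance probability changes by at most $\mathbb E\,\mathrm{TV}(R_\Theta,R_{\Theta'})$. After the replacement we are in the informed game with source $\Theta'\sim Q'$. □

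**Proof of Theorem 4.1.** The upper bounds are Eq. 2.1. The lower bounds are trivial for $j\le3$, so let $j\ge4$. Put $h=\lfloor j/2\rfloor$ and $\varepsilon=h^{-1/2}$, so that $M=Bh$. Apply Sec. B with

$$\tau(\theta)=\max\big\{v:\ L_\theta\{y:\ell_\theta(y)\ge v\}\ge\varepsilon\big\}.$$

This function is measurable, positive, and bounded by $\max_y1/L(y)$. It satisfies

$$L_\theta\{\ell_\theta\ge\tau(\theta)\}\ge\varepsilon,\qquad L_\theta\{\ell_\theta>\tau(\theta)\}<\varepsilon .$$

Lemma B.1(c) then gives, for every $\varphi$,

$$\mathbb E\,S_\varphi(\mu)\le S_\varphi(Q)+3\varepsilon. \tag{C.1}$$

We next define an estimator that uses $\Pi$. Pass the first $h$ sessions through the leak channel to obtain $Y_1,\dots,Y_h$. Call $t\in\Pi$ a *candidate* if $\ell_t(Y_i)\ge\tau(t)$ for some $i$. Output a candidate of maximum likelihood on the next $h$ sessions, or an arbitrary source if there is none. Let

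$$e(\mu)=\int\mathbb E_\theta\,\mathrm{TV}(R_\theta,\hat R)\,\mu(d\theta).$$

We bound $\mathbb E\,e(\mu)$ using Eq. B.1. The true source $\theta$ fails to be a candidate with probability at most $(1-\varepsilon)^h\le e^{-\sqrt h}\le\varepsilon$. Given $\theta$ and $Y_1,\dots,Y_h$, Lemma B.1(b) shows that the expected number of decoy candidates is at most $hM$.

Consider a decoy $t$ with $\mathrm{TV}(R_t,R_\theta)^2>z$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $t$ is at least as likely as $\theta$ on the second block of sessions is at most

$$\Big(\sum_{v}\sqrt{R_t(v)R_\theta(v)}\Big)^h\le(1-z)^{h/2}\le e^{-hz/2}.$$

A union bound over decoy candidates gives

$$\mathbb E\big[\mathrm{TV}(R_\theta,\hat R)^2\,\mathbf 1\{\theta\text{ is a candidate}\}\big]\le\int_0^\infty\min\{1,hMe^{-hz/2}\}\,dz=\frac{2(1+\log(hM))}{h}.$$

Since $1+\log(Bh^2)\le2\log(2Bj)$, we obtain

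$$\mathbb E\,e(\mu)\le\varepsilon+2\sqrt{\log(2Bj)/h}. \tag{C.2}$$

Lemma C.1 and homogeneity give $\alpha(\mu)\ge T_\varphi(\mu)-S_\varphi(\mu)-4e(\mu)$. Take expectations, and use Lemma B.1(a) with Eq. C.1 and C.2:

$$\bar\alpha(Q)\ge T_\varphi(Q)-S_\varphi(Q)-\frac{7+8\sqrt{\log(2Bj)}}{\sqrt h}.$$

As $h\ge j/3$ and $\log(2Bj)\ge\log8$, the last term is at most $\varepsilon_j$. Taking the supremum over $\varphi$ and using Eq. A.1 proves the first claim. Taking the supremum over $Q$ proves the second.

In the IID game the claim is trivial for $k<n$. Otherwise use $j=\lfloor k/n\rfloor\ge k/(2n)$ and $Bj\le bk$. □

**Proof of Corollary 4.2.** If $j<8$, accept everything. Otherwise let $j'=\lfloor j/2\rfloor$ and $s=1/(2\sqrt{j'})\le1/4$.

Apply the minimax theorem to attackers and finite mixtures of the pairs (source, test) allowed in the hypothesis. Average the tests attached to each source. This gives a finitely supported prior $Q$ and an informed test $\varphi$ with $S_\varphi(Q)\le\beta+\varepsilon_j$. On the support of $Q$, this test accepts genuine data with probability at least $3/4$.

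Eq. C.1 and C.2, applied with $j'$ sessions, give

$$\mathbb E\,[S_\varphi(\mu)+10e(\mu)]\le(\beta+C\varepsilon_j)\,\mathbb E|\mu| .$$

Hence some nonzero realization of $\mu$, after normalization, is a prior $Q'$ whose estimation error $e$ satisfies $S_\varphi(Q')+10e\le\beta+C\varepsilon_j$.

The authenticator draws $\Theta'$ from the $Q'$-posterior given the first $j'$ sessions. If the posterior is undefined, it takes any point of the support. Let $p$ be the probability that $\varphi(\Theta',\cdot)$ accepts a genuine sample under the actual session distribution. The next $j'$ sessions give an empirical estimate $\hat p$ with $\mathbb E[\,|\hat p-p|\mid\Theta']\le s$. With probability

$$w=\min\{1,\ 4(3/4-\hat p)_++4s\}$$

the authenticator accepts outright. Otherwise it applies $\varphi(\Theta',\cdot)$.

For the first property, condition on $\Theta'$. If $p\ge3/4$ there is nothing to prove. If $p<3/4$, then $4(1-p)\ge1$ and $3/4-p+s\le1-p$. Thus

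$$(1-p)w\ge\min\{1-p,\ 3/4-\hat p+s\}\ge3/4-p+s-|\hat p-p| .$$

The acceptance probability $p+(1-p)\mathbb Ew$ is therefore at least $3/4$.

For the second property, draw the source from $Q'$. Then $p\ge3/4-\mathrm{TV}(R_\Theta,R_{\Theta'})$, so $\mathbb Ew\le8e+8s$. By Lemma C.1, any attack is accepted with average probability at most $S_\varphi(Q')+10e+8s$. This is at most $\beta+C\varepsilon_j$ after enlarging $C$, and some source attains at most the average. □

## D PROOF OF THEOREM 4.3

### D.1 The family

Choose a prime $q$ with $2^{b-1}<q<2^b$. Let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. The alphabet is $\mathbb F_q\cup\{\bot\}$, where $\bot$ is a blank. Let $\nu$ give mass $1-1/m$ to $\bot$ and spread the rest uniformly. For $\theta\in\mathbb F_q$ define

$$\sigma_\theta(x)=\chi(x+\theta),\qquad\sigma_\theta(\bot)=0,\qquad f_\theta=(1+\eta\sigma_\theta)\,\nu,\qquad 
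\eta^2=10^{-9}\min\Big\{1,\frac{n\log b}{n+k}\Big\}.$$

We call a quantity *negligible* if it is $O(b^{-3/8})$ with an absolute constant. Since $k\le n\sqrt b$, we have $\eta\ge cb^{-1/4}$, so negligible terms are $o(\eta)$ as $b\to\infty$. Put $w=\lfloor b/8\rfloor$. We need three facts.

**Sign patterns.** Weil's bound states that $|\sum_x\chi(g(x))|\le(t-1)\sqrt q$ for every monic squarefree polynomial $g$ of degree $t\ge1$ (Lidl & Niederreiter, 1997, Theorem 5.41). Following Graham & Spencer (1971), take $t\le w$ distinct shifts $\theta_i$ and signs $\epsilon_i$, and expand $\prod_i(1+\epsilon_i\chi(x+\theta_i))/2$. For uniform $x\in\mathbb F_q$, each sign pattern then has probability within $2t/\sqrt q$ of $2^{-t}$.

For large $b$, it follows that every pattern occurs, and that $(\sigma_{\theta_i}(x))_i$ is within TV distance $2^{-b/4}$ of independent fair signs. The same holds with the roles of $x$ and $\theta$ exchanged.

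**Linearization.** Under $\nu^{\otimes t}$ with $t\le n$, the variables $\sigma_\theta(x_i)$ are independent and centered, with variance at most $1/m$. By orthogonality of their products,

$$\mathbb E_{\nu^{\otimes t}}\Big|\prod_i(1+\eta\sigma_\theta(x_i))-1-\eta\sum_i\sigma_\theta(x_i)\Big|\le\big(e^{200\eta^2}-1-200\eta^2\big)^{1/2}\le200\eta^2. \tag{D.1}$$

**A random sum.** Let $N\sim\mathrm{Bin}(n,1/m)$, which has mean $200$. Let $W$ be a sum of $N$ fair signs, and put $a=\mathbb E|W|$. The Chernoff bound gives $\Pr[N<100]\le e^{-25}$. Consequently $\Pr[W=0]\le e^{-25}+0.08\le0.1$.

### D.2 A lower bound on the deficiency

Take the uniform prior. Call a sample *regular* if its non-blank entries are distinct and number at most $w/2$. Samples of length $m$ or $n$, drawn from $\nu$ or from any $f_\theta$, are regular except with probability exponentially small in $b$.

Define the informed test

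$$\varphi(\theta,x)=\begin{cases}0&x\text{ is not regular},\\ \tfrac12&x\text{ is regular with fewer than }100\text{ non-blank entries},\\ \tfrac12+\tfrac12\operatorname{sgn}\sum_i\sigma_\theta(x_i)&\text{otherwise},\end{cases}$$

where $\operatorname{sgn}0=0$. By Eq. D.1, up to a negligible term,

$$T_\varphi\ge\tfrac12+\tfrac\eta2\,\mathbb E\big[|W|\,\mathbf 1\{N\ge100\}\big]-200\eta^2\ge\tfrac12+\tfrac\eta2(a-0.01)-200\eta^2 .$$

Now fix a regular leak $y$ with $N'$ non-blank entries, and a regular forgery $x$. Together they involve at most $w$ field elements. For uniform $\theta$, the signs at these elements may therefore be replaced by independent fair signs, with negligible error.

The correlation between one of $t\ge100$ fair signs and the sign of their sum is at most $t^{-1/2}\le0.1$. Entries of $y$ that do not occur in $x$ have correlation zero. Thus, up to a negligible term,

$$\mathbb E_{\theta}\Big[\Big(1+\eta\sum_i\sigma_\theta(y_i)\Big)\varphi(\theta,x)\Big]\le\tfrac12+\tfrac\eta2\cdot0.1\,N' .$$

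This bound also holds for irregular $x$. Average over $y\sim\nu^{\otimes m}$, using $\mathbb EN'=1$ and Eq. D.1. We obtain $S_\varphi\le\frac12+0.05\eta+200\eta^2$, up to a negligible term. Hence

$$\Delta\ge\tfrac\eta2(a-0.11)-400\eta^2-O(b^{-3/8}). \tag{D.2}$$

### D.3 An attack for every prior

Fix $Q$ and let $H=\{\theta:Q(\theta)>1/w\}$, so that $|H|+1\le w$. Let $\mathrm{maj}$ be the majority function on sign vectors, with ties broken by the first coordinate. It is an odd function. Set it to zero on empty vectors and on vectors containing a zero. The attacker proceeds as follows.

1. Let $y$ be the first non-blank leaked observation, or a uniform field element if there is none.
2. Choose the non-blank positions of the output as under $\nu^{\otimes n}$. Let $N$ be their number, and stop if $N=0$.
3. Independently for each $t\in H$, draw $s^t$ uniformly from $\{\pm1\}^N$ subject to $\mathrm{maj}(s^t)=\sigma_t(y)$. Omit the constraint if $\sigma_t(y)=0$.
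4. Fill the $i$th non-blank position with a uniform field element $x$ satisfying $\sigma_t(x)=s^t_i$ for all $t\in H$.

Under source $\theta$, the point $y$ has law $(1+p\eta\sigma_\theta(y))/q$, where $p=1-(1-1/m)^m\ge0.63$. Apply the sign pattern fact to $H\cup\{\theta\}$. Up to TV error $O(2^{-b/4})$, the signs $(\sigma_t(y))_{t\in H}$ are independent. They are fair, except that the sign indexed by $\theta$, if present, has mean $p\eta$.

With the same error, the array $(s^t)$ has density $1+p\eta\,\mathrm{maj}(s^\theta)$ relative to the uniform law if $\theta\in H$, and is uniform otherwise. Step 4 adds an error of $O(N2^{-b/4})$. The output is therefore within negligible distance of

$$g_\theta=\begin{cases}\big(1+p\eta\,\mathrm{maj}(\sigma_\theta(x))\big)\,\nu^{\otimes n}&\theta\in H,\\ \nu^{\otimes n}&\theta\notin H,\end{cases}$$

where $\sigma_\theta(x)$ lists the signs of the non-blank entries.

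For $\theta\in H$, we use

$$\mathbb E|W-p\,\mathrm{maj}|\le a-p\Pr[W\ne0]+p\Pr[W=0]\le a-0.5 ,$$

where $\mathrm{maj}$ is applied to the signs that make up $W$. By Eq. D.1, $\mathrm{TV}(f_\theta^{\otimes n},g_\theta)\le\frac\eta2(a-0.5)+200\eta^2$, up to a negligible term.

For the sources outside $H$, recall that $\sum_x\chi(x+\theta)\chi(x+\theta')=-1$ when $\theta\ne\theta'$. For $t\le n+k$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_{\theta\notin H}Q(\theta)\big(f_\theta^{\otimes t}-\nu^{\otimes t}\big)\Big\|_1^2
\le\sum_{\theta,\theta'\notin H}Q(\theta)Q(\theta')\Big[\big(1+\eta^2\,\mathbb E_\nu\sigma_\theta\sigma_{\theta'}\big)^t-1\Big]
\le\frac{e^{\eta^2t/m}}{w}\le\frac{b^{1/4}}{w},$$

because the off-diagonal terms are nonpositive. Apply this with $t=n+k$ and with $t=k$. The contributions of these sources to the genuine law and to the forged law are both within negligible distance of $Q(H^c)\nu^{\otimes(n+k)}$.

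Since $Q$ was arbitrary,

$$\alpha^*\le\tfrac\eta2(a-0.5)+200\eta^2+O(b^{-3/8}).$$

Together with Eq. D.2, this gives $\Delta-\alpha^*\ge0.195\eta-600\eta^2-O(b^{-3/8})\ge\eta/10$ for large $b$. Finally,

$$\min\Big\{1,\frac{n\log b}{n+k}\Big\}\ge\frac12\min\Big\{1,\frac{n\log b}{k}\Big\},$$

which proves the theorem. □

## E PROOF OF THEOREM 4.4

The family is finite, and we restrict it to the support of $Q$. Let $\iota(\theta)=\mathbb E_\theta\log\ell_\theta(Y)$.

**Lemma E.1.** *In the IID game, $\mathbb E\big(\log\ell_\Theta(Y)-\iota(\Theta)\big)^2\le9mb^2$.*

*Proof.* The Efron–Stein inequality states that $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_i)^2$ when $F$ is a function of independent variables and $F_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Apply it given $\theta$, with $F=\log\ell_\theta(Y)$ and with $F_i$ the same quantity computed from $Y_{-i}$. Then

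$$F-F_i=\log\frac1{L(Y_i\mid Y_{-i})}-\log\frac1{f_\theta(Y_i)} .$$

If $V$ has law $p$ on $\mathcal X$, then $\Pr[\log(1/p(V))>\log|\mathcal X|+z]\le e^{-z}$. Hence

$$\mathbb E\log^2(1/p(V))\le(b\log2+\sqrt2)^2\le4.5\,b^2.$$

After averaging over $\theta$, this bound applies to the first term conditionally on $Y_{-i}$, and to the second conditionally on $\Theta$. Both terms are nonnegative, so $\mathbb E(F-F_i)^2\le9b^2$. □

We prove the theorem with error $7\varepsilon$, which suffices after rescaling. Let $\kappa=3b\sqrt{m/\varepsilon}$. By Lemma E.1 and Chebyshev's inequality,

$$\Pr\big[\,|\log\ell_\Theta(Y)-\iota(\Theta)|>\kappa\,\big]\le\varepsilon. \tag{E.1}$$

Apply Sec. B with $\tau(\theta)=e^{\iota(\theta)+\kappa}$ and $M=nb/\varepsilon^2$. Fix an informed test $\varphi$. Lemma B.1(c) gives $\mathbb E\,S_\varphi(\mu)\le S_\varphi(Q)+3\varepsilon$.

For a test sample $x$, let $x_{1:m}$ be its first $m$ entries, and define the short list

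$$\Lambda(x)=\{t\in\Pi:\ \ell_t(x_{1:m})\ge e^{-2\kappa}\tau(t)\}.$$

Take it to be empty if $L(x_{1:m})=0$. Put $N=1+Me^{2\kappa}/\varepsilon$. Say that $t$ *passes* if

$$\frac1k\sum_{i=1}^ks_t(A_i)\ge\mathbb E_{f_t}s_t-\frac\gamma2 .$$

The authenticator $\mathcal D$ rejects if $|\Lambda(x)|>N$ or if no member of $\Lambda(x)$ passes. Otherwise it takes the first passing member $t$, and accepts with probability $\varphi(t,x)$.

By Hoeffding's inequality, the true source fails with probability at most $e^{-k\gamma^2/2}$. Each other source passes with at most the same probability. Since $\log(N/\varepsilon)\le2\kappa+\log(2nb/\varepsilon^4)$, the assumption on $k$ ensures that $Ne^{-k\gamma^2/2}\le\varepsilon$. For every fixed $\Pi$, source $\theta$ and sample $x$, we therefore have

$$\varphi(\theta,x)-\varepsilon-\mathbf 1\{\theta\notin\Lambda(x)\text{ or }|\Lambda(x)|>N\}\ \le\ \mathbb E_\theta\,\mathcal D(A,x)\ \le\ \varphi(\theta,x)+\varepsilon. \tag{E.2}$$

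Given $\theta$, the registration sample is independent of both $X$ and $\mathcal G(Y)$. So Eq. E.2 applies to genuine samples and to forgeries alike.

For a genuine sample, we average the indicator using Eq. B.1. The event $\theta\notin\Lambda(X)$ has probability at most $\varepsilon$, by Eq. E.1. The event $|\Lambda(X)|>N$ has probability at most $\varepsilon$, by Lemma B.1(b) and Markov's inequality. Consequently

$$\bar\alpha(Q)\ge\mathbb E\,\alpha(\mu)\ge\big(T_\varphi(Q)-3\varepsilon\big)-\big(S_\varphi(Q)+4\varepsilon\big).$$

Take the supremum over $\varphi$, and then over $Q$. □

## F PROOF OF THEOREM 4.5

### F.1 The family

Let $r=n-m$ and $q=4m^6$. Let $\mathcal X$ be the disjoint union of two sets $\mathcal X_1,\mathcal X_2$ of size $q$, and let $\nu$ be uniform on $\mathcal X$. Points of $\mathcal X_i$ have *type* $i$.

A source is a set $\theta\subset\mathcal X$ containing exactly $2^{-i}q$ points of each type $i$. Its distribution is

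$$f_\theta(x)=2^i\,\mathbf 1\{x\in\theta\}\,\nu(x),\qquad x\in\mathcal X_i .$$

Under every source, the types of the observations are independent and uniform on $\{1,2\}$.

Let $\mathcal H$ consist of $2^{5m}$ independent, uniformly random sources. For $y\in\mathcal X^m$, let $\psi(y)$ be the mean of $f_\theta^{\otimes m}(y)/\nu^{\otimes m}(y)$ over a uniformly random source. For large $m$, the following two properties hold together with positive probability.

**(P1)** Any two members of $\mathcal H$ share at most $(1+m^{-2})4^{-i}q$ points of type $i$, for $i=1,2$.

**(P2)** For every $y\in\mathcal X^m$ and every set $Z$ of $r$ points that do not occur in $y$,

$$\frac1{|\mathcal H|}\sum_{\theta\in\mathcal H}\frac{f_\theta^{\otimes m}(y)}{\nu^{\otimes m}(y)}\,\mathbf 1\{Z\subset\theta\}\le2^{-r}\psi(y)+\frac1m .$$

For (P1), Hoeffding's inequality for sampling without replacement bounds each failure probability by $e^{-m^2/16}$. There are at most $2^{10m}$ events.

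For (P2), each summand lies in $[0,4^m]$. Its mean is at most $2^{-r}\psi(y)$, because a random source known to contain some points contains any further point with probability at most $1/2$. Each failure probability is thus at most $\exp(-2^{m+1}/m^2)$, and there are at most $(2q)^n$ events.

Fix a family satisfying both properties. The score $s_\theta=\mathbf 1_\theta$ has mean $1$ under $\theta$. By (P1), its mean under any other member is at most $\frac38(1+m^{-2})\le\frac12$. So the family has margin $1/2$.

### F.2 A lower bound on the deficiency

Take the uniform prior, and accept exactly when the test sample consists of $n$ distinct points of $\theta$. A genuine sample is rejected with probability at most $n^2/q\le1/m$.

A forgery with distinct entries contains $r$ points that do not occur in the leak, and all of them must lie in $\theta$. Sum (P2) against $\nu^{\otimes m}(y)$. Any attack then succeeds with probability at most $2^{-r}+1/m\le2/m$. Hence $\Delta\ge1-3/m$.

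### F.3 An attack for every prior

We may assume $k\le\sqrt m$. Fix $Q$ and put $u=k+r$. Let $J$ be the sum of the types in the leak. Call a source

* *heavy* if $Q(\theta)\ge m2^{-J}$,
* *light* if $Q(\theta)\le2^{-J-2u}/m$,
* *intermediate* otherwise.

Set $p_y=f_\theta$ if $\theta$ is the only heavy source containing all entries of $y$. In all other cases set $p_y=\nu$. The attacker appends $r$ independent draws from $p_Y$ to $Y$.

Let $U$ consist of $u$ further genuine observations, and let $U'\sim p_Y^{\otimes u}$ given $Y$. We claim that

$$\mathrm{TV}\big((Y,U),(Y,U')\big)\le C(u+\log m)/\sqrt m. \tag{F.1}$$

This implies the theorem. The genuine pair $(X,A)$ has the law of $(Y,U)$. By data processing, the forged pair is also within the distance in Eq. F.1 of $(Y,U')$. So $\alpha(Q)$ is at most twice that distance.

To prove the claim, condition on the types in $Y$, which are independent of the source. Let $\nu_0$ be uniform on the sequences with these types. Under $\theta$, the leak has density $2^J\mathbf 1\{y\subset\theta\}$ relative to $\nu_0$. We split both laws in Eq. F.1 according to the class of the source.

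*Heavy sources.* There are at most $2^J/m$ of them. By (P1), a given source other than the true one contains $Y$ with probability at most $(1+m^{-2})^m2^{-J}\le2^{1-J}$. If the true source $\theta$ is heavy, then $p_Y=f_\theta$ except with probability $2/m$. This class contributes at most $2/m$.

*Intermediate sources.* A given source is intermediate only when $J$ lies in a fixed interval of length $2u+2\log_2m$. Since $J-m\sim\mathrm{Bin}(m,1/2)$, each value of $J$ has probability at most $m^{-1/2}$. After averaging over types, this class contributes at most $(2u+2\log_2m+1)/\sqrt m$.

*Light sources.* Let $v$ be their total prior mass. Let $h$ be the density, relative to $\nu_0\otimes\nu^{\otimes u}$, of their contribution to the law of $(Y,U)$. Then $h$ has mean $v$. The density of a single source is at most $2^{J+2u}$, and (P1) bounds the cross terms. Hence

$$\mathbb E_{\nu_0\otimes\nu^{\otimes u}}\,h^2\le2^{J+2u}\sum_{\theta\text{ light}}Q(\theta)^2+(1+m^{-2})^{m+u}v^2\le v^2+\frac Cm .$$

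Their contribution to $(Y,U)$ is therefore within $O(m^{-1/2})$ of $v\,\nu_0\otimes\nu^{\otimes u}$. In particular, their contribution to $Y$ is within $O(m^{-1/2})$ of $v\,\nu_0$.

Under $\nu_0$, some heavy source contains the leak with probability at most $(2^J/m)2^{-J}=1/m$. Outside that event $p_Y=\nu$. The contribution of the light sources to $(Y,U')$ is thus also within $O(m^{-1/2})$ of $v\,\nu_0\otimes\nu^{\otimes u}$.

Adding the three contributions proves Eq. F.1, and with it the theorem. □
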